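\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,braket,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{{\noindent\it Proof}\quad}{\hfill $\square$\par\medskip}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\Heff}{H_{\rm eff}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{On Photon Trapping in the Multi-Excitation Tavis-Cummings Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many photons leave a lossy Tavis-Cummings system whose atoms need not be identical. Dong, Zhang, Wu and Wu showed that $N$ identical excited atoms release exactly $N$ photons. For arbitrary frequencies and nonzero couplings, we determine exactly which photon numbers occur with positive probability. The release of all $N$ photons is certain if and only if atoms of equal frequency have couplings of equal modulus. The same condition decides whether the unexcited system returns every multi-photon input in full. We then consider large resonant ensembles, with couplings scaled by $N^{-1/2}$ and a fixed cavity decay rate. Under two explicit conditions on the limiting parameters, the fraction of excitations trapped in the steady state converges in probability to a constant obtained from a damped pendulum equation. The conditions hold, for instance, when the cavity is overdamped and the couplings vary by a factor of at most $3/2$. Without the second condition, the limits $t\to\infty$ and $N\to\infty$ can fail to commute.
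\end{abstract}

\begin{IEEEkeywords}
Quantum control, Tavis-Cummings model, dark states, superradiance, quantum filtering.
\end{IEEEkeywords}

\section{Introduction}

Dicke \cite{Dicke} found that emitters sharing a radiation field can either speed up or suppress each other's decay. The model of Tavis and Cummings \cite{TC}, in which $N$ two-level atoms are coupled to one cavity mode, displays both effects. Dong, Zhang, Wu and Wu \cite{DZWW} analyzed it as an input-output system. They showed that the unexcited system answers a single-photon input with a single-photon output \cite[Theorem 4.1]{DZWW}. For many excitations, their result is that $N$ excited atoms with identical frequencies and identical couplings produce an $N$-photon output \cite[Theorem 5.1]{DZWW}. A three-atom simulation in that paper indicates that unequal couplings can spoil this conclusion, and multi-excitation subradiance is left there as a problem for later work.

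Several related results are known. Tokman {\it et al.} \cite{Tokman} describe the formation of dark states in inhomogeneous ensembles, with explicit solutions for one excitation and for small systems. Theerthagiri, Narayanan and Ganesh \cite{TNG} count the dark states for arbitrary couplings and a common frequency. Pi\~neiro Orioli, Thompson and Rey \cite{PTR} eliminate the cavity and predict, by mean-field and numerical methods, that collective decay stops at a minimum of a ``superradiance potential''. They treat multilevel atoms and also discuss inhomogeneous couplings. The large-$N$ limit of the homogeneous Dicke master equation is derived in \cite{MTC}. Mean-field theorems for cavity models \cite{Mori,CL} concern fixed times, at which a fully excited ensemble has not yet decayed macroscopically. None of these works gives the steady-state photon count of a fully excited inhomogeneous ensemble with proof. Our contributions are as follows.

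In section \ref{sec:finite}, the number $N$, the frequencies and the nonzero couplings are arbitrary. Theorem \ref{thm:support} lists all the possible numbers of trapped excitations when the atoms start excited. Theorem \ref{thm:iff} replaces the hypothesis of \cite[Theorem 5.1]{DZWW} by a necessary and sufficient one. It also shows that the full return of the input in \cite[Theorem 4.1]{DZWW} extends to all photon numbers under exactly this condition, and otherwise fails already for two photons.

In section \ref{sec:large}, we compute the number of trapped excitations in a large resonant ensemble whose collective coupling and cavity decay rate stay finite. Theorem \ref{thm:large} is a law of large numbers. It holds on a long time window if an associated pendulum comes to rest at a nondegenerate minimum. It holds up to $t=\infty$ if, in addition, the predicted trapped fraction lies below an explicit threshold. For example, if half of the atoms are coupled twice as strongly as the others and the cavity is overdamped, then asymptotically $7/32$ of the excitations are never emitted. Another example shows that the mean-field prediction for the steady state can be wrong above the threshold.

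In section \ref{sec:proof}, we prove Theorem \ref{thm:large}. A heterodyne record is used to follow the system through the burst, and an operator Lyapunov function controls all later times.

{\it Notation.} We set $\hbar=1$ and $\ii=\sqrt{-1}$. The adjoint of $X$ is $X^\ast$, and $|X|^2=X^\ast X$. For atom $j$, $\sigma_{-,j}=\ket{g_j}\bra{e_j}=\sigma_{+,j}^\ast$, $n_j=\ket{e_j}\bra{e_j}$ and $\sigma_{z,j}=2n_j-1$. The expectation of a system operator at time $t$ is $\av{X}_t$. We write $u_+=\max(u,0)$. Positive constants $C$ and $b$ may change from line to line.

\section{Preliminaries}

\subsection{The Tavis-Cummings model}

Atom $j$ has frequency $\omega_j$ and real coupling $\Gamma_j\neq0$. The cavity mode $a$ has frequency $\omega_r$ and is coupled to the external field through $L=\sqrt\kappa\,a$, where $\kappa>0$. Changing the phases of the vectors $\ket{e_j}$ affects neither the field nor the operators $n_j$. We may therefore replace each $\Gamma_j$ by $|\Gamma_j|$ and write the Hamiltonian of \cite{DZWW}, up to a constant, as
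\begin{equation*}
H=\omega_ra^\ast a+H_0+\ii(a^\ast J-J^\ast a),\qquad H_0=\sum_j\omega_jn_j,\qquad J=\sum_j\Gamma_j\sigma_{-,j}.
\end{equation*}
All proofs use this form, with $\Gamma_j>0$. For a vacuum input, $\frac{d}{dt}\av{X}_t=\av{\cL X}_t$, where
\begin{equation*}
\cL X=\ii[H,X]+\kappa\left(a^\ast Xa-\tfrac12a^\ast aX-\tfrac12Xa^\ast a\right).
\end{equation*}
The excitation number $K=a^\ast a+\sum_jn_j$ commutes with $H$, and $K$ plus the number of photons in the field is conserved. Put $\ket{\zeta_e}=\ket{e_1\cdots e_N0}$ and $\ket{\zeta_g}=\ket{g_1\cdots g_N0}$.

\subsection{Joint system-field states}

Let $\Heff=H-\frac{\ii\kappa}{2}a^\ast a$ and $G(t)=e^{-\ii\Heff t}$. Suppose the system starts in a vector $\eta$ with finitely many excitations and the input is vacuum. By \cite[Section VI]{DZWW}, the amplitude of the joint state $\Psi(t)$ with output photons at times $0<t_1<\cdots<t_n<t$ is
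\begin{equation}\label{eq:amp}
G(t-t_n)LG(t_n-t_{n-1})\cdots LG(t_1)\eta .
\end{equation}
For $n=0$ it is $G(t)\eta$.

\subsection{The heterodyne filter}

Let $W$ be a complex Brownian motion with $dW\,d\bar W=dt$ and $(dW)^2=0$. On the finite-dimensional invariant subspace $\{K\le N\}$, the heterodyne stochastic master equation has a continuous adapted solution $\hat\rho_t$ taking values in the density matrices, and $\E\hat\rho_t$ solves the master equation \cite{BG}. The expectations $\pi_t(X)=\Tr(\hat\rho_tX)$ satisfy
\begin{equation}\label{eq:filter}
d\pi_t(X)=\pi_t(\cL X)dt+\sqrt\kappa\,[\pi_t(Xa)-\pi_t(X)\pi_t(a)]d\bar W+\sqrt\kappa\,[\pi_t(a^\ast X)-\pi_t(a^\ast)\pi_t(X)]dW .
\end{equation}
The filter is only a tool in our proofs. The theorems concern the unmeasured system.

\section{The finite-ensemble case}\label{sec:finite}

\subsection{Dark states and the steady state}

Divide the atoms into classes $\cC_1,\ldots,\cC_M$ of equal frequency, the class frequencies $\tilde\omega_c$ being distinct. Set
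\begin{equation*}
J_c=\sum_{j\in\cC_c}\Gamma_j\sigma_{-,j},\qquad K_c=\sum_{j\in\cC_c}n_j,\qquad
\cD=\{\psi:\ a\psi=0,\ J_c\psi=0\text{ for all }c\}.
\end{equation*}
Each $K_c$ preserves the dark space $\cD$. Thus $\cD$ is the orthogonal sum of its subspaces $\cD_k$ on which $(K_1,\ldots,K_M)=k$. Denote the orthogonal projections onto $\cD$ and $\cD_k$ by $\Pi$ and $\Pi_k$. Let $\cV(\eta)$ be the smallest subspace that contains $\eta$ and is invariant under $\Heff$ and $a$. It is also invariant under $J$, because $[\Heff,a]=-(\omega_r-\frac{\ii\kappa}2)a-\ii J$.

\begin{lemma}\label{lem:steady}
Let $\eta$ have finitely many excitations and let the input be vacuum. Then $e^{\ii H_0t}\Psi(t)$ converges in norm to a steady state with amplitudes
\begin{equation}\label{eq:steady}
e^{\ii H_0t_n}\Pi LG(t_n-t_{n-1})\cdots LG(t_1)\eta\qquad(\Pi\eta\text{ for }n=0).
\end{equation}
In this state, $(K_1,\ldots,K_M)=k$ has positive probability if and only if $\Pi_k\cV(\eta)\neq\{0\}$.
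\end{lemma}

\begin{pf}
On $\cD_k$, the operators $\Heff$, $\Heff^\ast$ and $H_0$ all equal the scalar $\sum_c\tilde\omega_ck_c$. Hence $\Pi_k$ and $\Pi$ commute with $\Heff$.

An eigenvalue $E$ of $\Heff$ with unit eigenvector $\psi$ has imaginary part $-\frac\kappa2\|a\psi\|^2$. If $E$ is real, then $a\psi=0$, and the eigenvalue equation splits into $H_0\psi=E\psi$ and $\sum_cJ_c\psi=0$. The vectors $J_c\psi$ lie in the eigenspaces of $H_0$ for the distinct values $E-\tilde\omega_c$, so each of them vanishes and $\psi\in\cD$. Consequently $G(t)(1-\Pi)$ decays exponentially on any subspace where $K$ is bounded.

Since $L\Pi=0$, every factor $LG(s)$ in \eqref{eq:amp} decays exponentially in $s$. Moreover $G(t-t_n)=e^{-\ii H_0(t-t_n)}\Pi+G(t-t_n)(1-\Pi)$. The second term contributes $O(e^{-bt})$ on a simplex of polynomial volume, and only finitely many $n$ occur. This proves the convergence.

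The vectors \eqref{eq:amp} lie in $\cV(\eta)$, so $k$ has probability zero if $\Pi_k\cV(\eta)=\{0\}$. Conversely, suppose that $\Pi_k$ annihilates all the amplitudes \eqref{eq:steady}. Differentiating in the time increments at zero gives $\Pi_k\eta=0$ and $\Pi_ka\Heff^{l_n}\cdots a\Heff^{l_1}\eta=0$ for all $l_i\ge0$. As $\Pi_k\Heff$ is a multiple of $\Pi_k$, it follows that $\Pi_k\cV(\eta)=\{0\}$.
\end{pf}

\subsection{Fully excited atoms plus vacuum input}

Let $N_c=|\cC_c|$, and let $s_c$ be the largest number of atoms in $\cC_c$ that share one value of $|\Gamma_j|$. Define
\begin{equation*}
\nu_c=\min\{\lfloor N_c/2\rfloor,\ N_c-s_c\},\qquad \nu=\sum_c\nu_c .
\end{equation*}

\begin{theorem}\label{thm:support}
Let the frequencies be arbitrary, let all $\Gamma_j\ne0$, and let the system start in $\ket{\zeta_e}$ with vacuum input. In the steady state, an integer vector $k$ is a value of $(K_1,\ldots,K_M)$ with positive probability if and only if $0\le k_c\le\nu_c$ for every $c$. In particular, the output photon numbers of positive probability are exactly $N-\nu,N-\nu+1,\ldots,N$.
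\end{theorem}

\begin{pf}
\emph{Necessity}. Call a vector symmetric if it is fixed by every exchange of two atoms with the same frequency and the same coupling. These exchanges commute with $\Heff$, $a$ and $\Pi_k$. For any symmetric $\eta$, such as $\zeta_e$, the space $\Pi_k\cV(\eta)$ therefore consists of symmetric vectors. Let $\psi$ be a nonzero one.

Put $T_c=\prod_{j\in\cC_c}\Gamma_j^{\,n_j}$. Then $T_cJ_cT_c^{-1}=\sum_{j\in\cC_c}\sigma_{-,j}$. So $T_c\psi$ is a lowest-weight vector for the total spin of $\cC_c$, and this spin is $N_c/2-k_c\ge0$. The vector $T_c\psi$ is also symmetric in $s_c$ of the atoms, whose joint spin is thus $s_c/2$. The other atoms of the class have spin at most $(N_c-s_c)/2$. The addition rule for angular momenta gives $N_c/2-k_c\ge s_c/2-(N_c-s_c)/2$. Hence $k_c\le\nu_c$.

\emph{Sufficiency}. Order $\cC_c$ by coupling strength, and pair its $i$th atom with its $(i+N_c-\nu_c)$th atom for $1\le i\le k_c$. The pairs are disjoint since $N_c-\nu_c\ge\nu_c$. The two couplings in a pair differ since $N_c-\nu_c\ge s_c$. Taking the pairs $(j,l)$ of all classes, define
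\begin{equation}\label{eq:d}
\ket d=\prod_{(j,l)}(\Gamma_l\sigma_{+,j}-\Gamma_j\sigma_{+,l})\ket{\zeta_g}.
\end{equation}
The state of each pair is annihilated by $\Gamma_j\sigma_{-,j}+\Gamma_l\sigma_{-,l}$, so $d\in\cD_k$. Let $n=N-\sum_ck_c$. In the vector $J^n\ket{\zeta_e}\in\cV(\zeta_e)$, a configuration with $n$ ground-state atoms has coefficient $n!$ times the product of their couplings. Therefore
\begin{equation*}
\bra dJ^n\ket{\zeta_e}=n!\,\prod_{i=1}^N\Gamma_i\,\prod_{(j,l)}\left(\frac{\Gamma_l}{\Gamma_j}-\frac{\Gamma_j}{\Gamma_l}\right)\neq0 ,
\end{equation*}
and Lemma \ref{lem:steady} applies.
\end{pf}

\begin{remark}
The simulation in \cite[Section V]{DZWW} has equal frequencies and couplings $1$, $1.5$ and $2$. Here $\nu=1$. The output contains two or three photons, each with positive probability, for every $\kappa$ and $\omega_r$.
\end{remark}

\subsection{Response to multi-photon inputs}

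We say that an $n$-photon input on $[0,\infty)$ is \emph{fully returned} if the system, started in $\ket{\zeta_g}$, is found in $\ket{\zeta_g}$ with probability tending to one as $t\to\infty$. The output then carries all $n$ photons.

\begin{theorem}\label{thm:iff}
For arbitrary frequencies and nonzero couplings, the following are equivalent.
\begin{enumerate}
\item[(i)] $|\Gamma_j|=|\Gamma_l|$ whenever $\omega_j=\omega_l$.
\item[(ii)] From $\ket{\zeta_e}$ with vacuum input, the steady-state output is an $N$-photon state.
\item[(iii)] For every $n$, every $n$-photon input is fully returned.
\item[(iv)] Every two-photon input is fully returned.
\end{enumerate}
\end{theorem}

\begin{pf}
Condition (i) says that $\nu=0$, so it is equivalent to (ii) by Theorem \ref{thm:support}. Clearly (iii) implies (iv).

Assume (i), and take an input supported in $[0,T]$. At time $T$ the reduced system state is a mixture of symmetric vectors with at most $n$ excitations, and afterwards the input is vacuum. The necessity argument above applies to each of these vectors and allows only $k=0$. Thus the input is fully returned. A general $n$-photon input is a norm limit of such inputs, and the joint evolution is unitary. This proves (iii).

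Now assume $\omega_j=\omega_l$ and $\Gamma_j\ne\Gamma_l$. Let $d$ be given by \eqref{eq:d} with the single pair $(j,l)$, and let $\eta=\ket{g_1\cdots g_N2}$. The empty-cavity component of $\Heff^2\eta$ is $-\sqrt2J^{\ast2}\zeta_g$, and
\begin{equation*}
\bra dJJ^{\ast2}\ket{\zeta_g}=2\Gamma_j\Gamma_l(\Gamma_l^2-\Gamma_j^2)\ne0 .
\end{equation*}
So $d$ is not orthogonal to $J\Heff^2\eta\in\cV(\eta)$. By Lemma \ref{lem:steady}, the probability of trapping an excitation is positive for the initial vector $\eta$. This probability is a nonnegative quadratic form in the initial vector, so it is positive near $\eta$ as well.

Send in two photons in the pulse $\epsilon^{-1/2}1_{[0,\epsilon]}$. The component of the joint state at time $\epsilon$ in which the field is vacuum equals
\begin{equation*}
\frac{\sqrt2}{\epsilon}\int_{0<t_1<t_2<\epsilon}G(\epsilon-t_2)L^\ast G(t_2-t_1)L^\ast\zeta_g\,dt_1dt_2=\kappa\epsilon\,(\eta+O(\epsilon)).
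\end{equation*}
The reduced state at time $\epsilon$ dominates the rank-one operator formed from this vector. For small $\epsilon$ an excitation is therefore trapped with positive probability, and (iv) fails.
\end{pf}

\begin{remark}
The use of a second photon to populate a state that one photon cannot reach appears in \cite{Calajo}, for a waveguide with delayed feedback. Theorem \ref{thm:iff} identifies exactly when this is possible in the present model.
\end{remark}

\section{The large-ensemble case}\label{sec:large}

Theorem \ref{thm:support} does not say which of the possible photon numbers are likely. To answer this we assume, for the rest of the paper, that
\begin{equation}\label{eq:scaling}
\omega_1=\cdots=\omega_N=\omega_r,\qquad |\Gamma_j|=\gamma_j/\sqrt N,\qquad 0<\gamma_j\le1,\qquad \kappa\text{ is fixed}.
\end{equation}
The $\gamma_j$ may depend on $N$. Their empirical distribution $\mu_N=\frac1N\sum_j\delta_{\gamma_j}$ is assumed to converge weakly to a measure $\mu$ with $m=\int\gamma^2d\mu>0$. Thus the collective coupling $(\sum_j\Gamma_j^2)^{1/2}$ tends to $\sqrt m$. The system starts in $\ket{\zeta_e}$ and the input is vacuum.

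\subsection{The corresponding pendulum}

Define
\begin{equation*}
p(x)=\int\cos^2\frac{\gamma x}{2}\,d\mu(\gamma),\qquad f(x)=-2p'(x)=\int\gamma\sin(\gamma x)\,d\mu(\gamma).
\end{equation*}
The function $p$ is the excited fraction left by a classical pulse of area $x$. It plays the role of the superradiance potential of \cite{PTR}. The pendulum picture of superradiance \cite{GH} suggests the equation
\begin{equation}\label{eq:pend}
\ddot x+\tfrac\kappa2\dot x=f(x).
\end{equation}
The origin is a saddle because $f'(0)=m>0$. Up to a time shift, there is exactly one solution $x(t)$ that is positive near $t=-\infty$ and tends to the saddle there. We use two conditions.

\begin{enumerate}
\item[(A)] $(x(t),\dot x(t))\to(\theta_\ast,0)$ as $t\to\infty$, for a finite $\theta_\ast$ with $f'(\theta_\ast)<0$. We then put $p_\ast=p(\theta_\ast)$.
\item[(B)] $p_\ast<p_c$, where
\begin{equation}\label{eq:pc}
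p_c=\sup\Big\{q:\ sq+\int(\gamma^2-s)_+\,d\mu<\frac m2\ \text{ for some }s\ge0\Big\}.
\end{equation}
\end{enumerate}
In words, the most strongly coupled fraction $p_c$ of the atoms carries half of $\int\gamma^2d\mu$.

\subsection{The trapped fraction}

\begin{theorem}\label{thm:large}
In the setting \eqref{eq:scaling}, assume (A) and put
\begin{equation*}
\Delta_N(t)=\Big\langle\Big|\frac KN-p_\ast\Big|\Big\rangle_t+\max_j\Big|\av{n_j}_t-\cos^2\frac{\gamma_j\theta_\ast}2\Big| .
\end{equation*}
\begin{enumerate}
\item[(a)] As $N\to\infty$, $\Delta_N(t)\to0$ uniformly for $(\log N)^2\le t\le N^{1/7}$.
\item[(b)] If (B) also holds, then $\Delta_N(t)\to0$ uniformly for $(\log N)^2\le t\le\infty$. In particular, the number of photons in the steady-state output, divided by $N$, converges in probability to $1-p_\ast$.
\end{enumerate}
\end{theorem}

The proof occupies section \ref{sec:proof}. The next result gives ranges in which both conditions hold.

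\begin{corollary}\label{cor}
Let $[\gamma_-,\gamma_+]$ be the smallest interval containing the support of $\mu$, and let $\gamma_+\le\frac32\gamma_-$. Assume either that the cavity is overdamped, $\kappa\ge4\sqrt m$, or that $\gamma_+/\gamma_-$ is sufficiently close to $1$, depending on $\kappa/\gamma_+$. Then (A) and (B) hold, and
\begin{equation*}
p_\ast=\min\{p(x):\ \pi/\gamma_+\le x\le\pi/\gamma_-\}.
\end{equation*}
This fraction is positive unless $\mu$ is a point mass.
\end{corollary}

\begin{pf}
We have $f>0$ on $(0,\pi/\gamma_+)$ and $f(\pi/\gamma_-)\le0$. For $x\in[\pi/\gamma_+,\pi/\gamma_-]$ the angles $\gamma x$ lie in $[2\pi/3,3\pi/2]$ and are not all equal to $3\pi/2$, so $f'(x)<0$. The first positive zero $\theta_\ast$ of $f$ is therefore the minimizer of $p$ on this interval. Also $p(\theta_\ast)=0$ only if $\mu$ is concentrated at $\pi/\theta_\ast$. Evaluating $p$ at $2\pi/(\gamma_-+\gamma_+)$, and taking $s=\gamma_+^2$ in \eqref{eq:pc}, gives
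\begin{equation*}
p(\theta_\ast)\le\sin^2\frac\pi{10}<\frac29\le\frac{m}{2\gamma_+^2}\le p_c .
\end{equation*}

It remains to show that the pendulum stops at $\theta_\ast$. On $[0,\theta_\ast]$ we have $0\le f(x)\le m(\theta_\ast-x)$. If $\kappa^2\ge16m$, this makes the triangle
\begin{equation}\label{eq:triangle}
0\le x\le\theta_\ast,\qquad 0\le\dot x\le\tfrac\kappa4(\theta_\ast-x)
\end{equation}
forward invariant for \eqref{eq:pend}. The solution starts inside it, so $x$ increases to $\theta_\ast$.

For the second alternative, rescale time so that $\gamma_+=1$. When $\mu=\delta_1$, the decreasing energy $p(x)+\dot x^2/4<1$ confines $x$ to $(0,2\pi)$, and LaSalle's principle shows that the solution tends to the hyperbolic sink $(\pi,0)$. A connection from a saddle to a hyperbolic sink persists under locally $C^1$-small changes of $f$.
\end{pf}

\subsection{Two examples}

Let $\kappa\ge4\sqrt m$. The triangle \eqref{eq:triangle} shows that the pendulum stops at the first positive zero of $f$ whenever there is one, whatever the support of $\mu$.

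Firstly, take $\mu=\frac12\delta_{1/2}+\frac12\delta_1$. Then $f(x)=\frac14\sin\frac x2\,(1+4\cos\frac x2)$, and its first positive zero is simple with $\cos(\theta_\ast/2)=-\frac14$. One finds $p_\ast=\frac7{32}<\frac5{16}=p_c$. By Theorem \ref{thm:large}(b), the output contains $(\frac{25}{32}+o(1))N$ photons with probability tending to one. The steady-state excitation probability tends to $\frac38$ for a weakly coupled atom and to $\frac1{16}$ for a strongly coupled one.

Secondly, let $3N/4$ atoms have $\gamma_j=\frac1{10}$ and the others have $\gamma_j=1$. Then $f(x)=\frac3{40}\sin\frac x{10}+\frac14\sin x$ has its first positive zero in $(\pi,4\pi/3)$, where $f'<0$. So (A) holds, and $p_\ast\ge\frac34\cos^2\frac\pi{15}>0.7$. By Theorem \ref{thm:large}(a), more than $70\%$ of the excitations are still present at time $N^{1/7}$, with probability tending to one. By Theorem \ref{thm:support}, at most $\nu=N/4$ of them remain in the steady state. Hence (B) cannot simply be removed from Theorem \ref{thm:large}(b): a linearly stable mean-field dark state may be only metastable.

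\section{Proof of the law of large numbers}\label{sec:proof}

The observables in Theorem \ref{thm:large} commute with $K$, so we may set the common frequency to zero. Let $m_N$ and $f_N$ be defined like $m$ and $f$, using $\mu_N$. Put
\begin{equation*}
\alpha=\frac a{\sqrt N},\qquad Z=[J^\ast,J]=\frac1N\sum_j\gamma_j^2\sigma_{z,j},\qquad A(c)=\bar c\,\sigma_--c\,\sigma_+\quad(c\in\mathbb C).
\end{equation*}
Let $\lambda\in(0,1]$ solve $\lambda^2+\frac\kappa2\lambda=m_N$. It has a positive limit $\lambda_\infty$. Throughout, $N$ is large, and $C$ and $b$ depend only on $\kappa$ and $\mu$ unless stated otherwise.

\subsection{A classical system driven by the output}

Given a function $\beta(t)$, define rank-one projections $P_j(t)$ on atom $j$, and a scalar $w(t)$, by
\begin{equation}\label{eq:P}
\dot P_j=\gamma_j[A(\beta),P_j],\qquad P_j(0)=\ket{e_j}\bra{e_j},\qquad w=\frac1N\sum_j\gamma_j\Tr(P_j\sigma_{-,j}).
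\end{equation}
We compare the system with this product state by counting the atoms outside it. The counting method is due to Pickl \cite{Pickl}, and Kolokoltsov \cite{Kol} adapted it to continuously observed particles. Here the reference state is steered by the cavity output, which keeps the error polynomial in time despite the instability.

\begin{lemma}\label{lem:track}
On the probability space of the filter there are a $C^1$ process $\beta$, with $\beta(0)=0$ and $|\beta|\le1/\kappa$, and a random variable $R$, with $\E R^2\le C$, such that for all $t\ge0$
\begin{equation}\label{eq:beta}
\dot\beta=-\tfrac\kappa2\beta+w+r,\qquad |r(t)|\le R(1+t)^2/\sqrt N .
\end{equation}
Moreover, let $B_j$ act on atom $j$ with $\|B_j\|\le1$. Then each of
\begin{equation}\label{eq:errors}
\E\pi_t(|\alpha-\beta|^2),\qquad \E\pi_t(1-P_j),\qquad \E\pi_t\Big(\Big|\frac1N\sum_j\big(B_j-\Tr(P_jB_j)\big)\Big|^2\Big)
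\end{equation}
is at most $C(1+t)^3/N$.
\end{lemma}

\begin{pf}
The scaled record is $dy=\pi_t(\alpha)dt+dW/\sqrt{\kappa N}$. If $dX=X^0dt+X^1dy+X^2d\bar y$, then \eqref{eq:filter} and It\^o's rule show that $\pi_t(X_t)$ has drift
\begin{equation}\label{eq:drift}
\pi_t(\cL X+X^0+X^1\alpha+\alpha^\ast X^2).
\end{equation}
Let $\hat P_j$ solve the Stratonovich equation $d\hat P_j=\gamma_j[A(\circ dy),\hat P_j]$ with $\hat P_j(0)=\ket{e_j}\bra{e_j}$. It evolves by unitary conjugation, so it remains a rank-one projection. Its It\^o form has $X^1=-\gamma_j[\sigma_{+,j},\hat P_j]$, $X^2=\gamma_j[\sigma_{-,j},\hat P_j]$ and $\|X^0\|\le C/N$. On the other hand,
\begin{equation*}
\cL\hat P_j=\gamma_j\big(\alpha[\sigma_{+,j},\hat P_j]-\alpha^\ast[\sigma_{-,j},\hat P_j]\big).
\end{equation*}
Thus everything in \eqref{eq:drift} cancels except $X^0$, and
\begin{equation}\label{eq:hat}
\E\pi_t(1-\hat P_j)\le Ct/N .
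\end{equation}

Let $\hat w=\frac1N\sum_j\gamma_j\Tr(\hat P_j\sigma_{-,j})$, so that $|\hat w|\le\frac12$. Define $\beta$ by $\dot\beta=-\frac\kappa2\beta+\hat w$ and $\beta(0)=0$. Then $|\beta|\le1/\kappa$. With $Y=J/\sqrt N-\hat w$, the drift of $\pi_t(|\alpha-\beta|^2)$ is
\begin{equation*}
\pi_t\big(-\kappa|\alpha-\beta|^2+(\alpha-\beta)^\ast Y+Y^\ast(\alpha-\beta)\big)\le-\tfrac\kappa2\pi_t(|\alpha-\beta|^2)+\tfrac2\kappa\pi_t(|Y|^2).
\end{equation*}
By \eqref{eq:hat} and inequality \eqref{eq:count} of the Appendix, $\E\pi_t(|Y|^2)\le C(1+t)/N$. Hence
\begin{equation}\label{eq:alpha}
\E|\pi_t(\alpha)-\beta|^2\le\E\pi_t(|\alpha-\beta|^2)\le C(1+t)/N .
\end{equation}

Let $\dot V_j=\gamma_jA(\beta)V_j$ with $V_j(0)=1$. The matrix $V_j^\ast P_jV_j$ is constant. The matrix $V_j^\ast\hat P_jV_j$ has the same initial value, a drift bounded by $C|\pi_t(\alpha)-\beta|+C/N$, and noise coefficients bounded by $C/\sqrt N$. By \eqref{eq:alpha} and the Cauchy-Schwarz and Doob inequalities,
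\begin{equation}\label{eq:doob}
\E\sup_{s\le t}\|\hat P_j(s)-P_j(s)\|^2\le C(1+t)^3/N .
\end{equation}
The same bound follows for $r=\hat w-w$. Put $R=\sqrt N\sup_t|r(t)|/(1+t)^2$. Summing over dyadic ranges of $1+t$ gives $\E R^2\le C\sum_{l\ge0}2^{3l-4l}\le C$. Finally, $1-P_j\le2(1-\hat P_j)+2\|\hat P_j-P_j\|^2$. So \eqref{eq:hat} and \eqref{eq:doob} bound the second quantity in \eqref{eq:errors}, and \eqref{eq:count} then bounds the third.
\end{pf}

\subsection{The onset of the burst}

The next lemma shows that amplified vacuum fluctuations soon exceed the polynomial error in \eqref{eq:beta}.

\begin{lemma}\label{lem:seed}
$\displaystyle\lim_{T\to\infty}\limsup_{N\to\infty}\ \Pr\big(\sqrt N\,|\lambda\beta(T)+w(T)|\le e^{\lambda T/2}\big)=0$.
\end{lemma}

\begin{pf}
Let $h=\sum_j(1-n_j)$. On $\{K\le N\}$ we have $a^\ast a\le h$. The Cauchy-Schwarz inequality gives $JJ^\ast\le h$, and so $J^\ast J\le h+1$. Thus $\av{\cL h}_t=\av{a^\ast J+J^\ast a}_t\le2\av h_t+1$. Since $0\le m_N-Z\le2h/N$, we obtain
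\begin{equation}\label{eq:crude}
\av{a^\ast a}_t\le\av h_t\le e^{2t},\qquad\av{(Z-m_N)^2}_t\le4e^{2t}/N .
\end{equation}

Put $X=\lambda(a+a^\ast)+J+J^\ast$ and $E_k=e^{\ii kX}$ for real $k$. Then $E_k^\ast aE_k=a+\ii k\lambda$. Since $\|[Z,J+J^\ast]\|\le2/\sqrt N$, we have $\|[Z,E_k]\|\le2|k|/\sqrt N$. Taylor's formula also gives $E_k^\ast JE_k=J-\ii kZ+Y_k$, where $Y_k$ acts on the atoms and $\|Y_k\|\le k^2/\sqrt N$. Substituting in $\cL$ and using $m_N-\frac\kappa2\lambda=\lambda^2$ yields
\begin{equation*}
\cL E_k=E_k\Big[\ii k\lambda X-\tfrac12\kappa\lambda^2k^2+\ii k(Z-m_N)(a+a^\ast)-(a^\ast-\ii k\lambda)Y_k+Y_k^\ast(a+\ii k\lambda)\Big].
\end{equation*}
For bounded $t$ and $k$, the last three terms contribute $O(N^{-1/2})$ to $\av{\cL E_k}_t$. This follows from \eqref{eq:crude} and the Cauchy-Schwarz inequality, after commuting $Z-m_N$ through $E_k$.

Take $k=k_0e^{-\lambda t}$. On any fixed interval $[0,T]$, the function $\phi(t)=\av{E_k}_t$ satisfies
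\begin{equation*}
\dot\phi=-\tfrac12\kappa\lambda^2k^2\phi+O(N^{-1/2}),\qquad\phi(0)=e^{-\lambda^2k_0^2/2}\prod_j\cos\frac{k_0\gamma_j}{\sqrt N}.
\end{equation*}
By L\'evy's continuity theorem, the distribution of $e^{-\lambda T}X$ at time $T$ converges to a centered Gaussian with variance at least $\lambda_\infty^2$.

Now sample $\hat\rho_T$, and then sample $\xi$ from the spectral distribution of $X$ in $\hat\rho_T$. The variable $\xi$ has the distribution of $X$ at time $T$. With $\chi=2\sqrt N\operatorname{Re}(\lambda\beta(T)+w(T))$, the bounds on \eqref{eq:errors} and $[\alpha,\alpha^\ast]=1/N$ give $\E(\xi-\chi)^2\le C(1+T)^3$. Hence
\begin{equation*}
\Pr(|\chi|\le2e^{\lambda T/2})\le\Pr(|\xi|\le3e^{\lambda T/2})+C(1+T)^3e^{-\lambda T}.
\end{equation*}
As $N\to\infty$, the first term on the right tends to at most $Ce^{-\lambda_\infty T/2}$. Letting $T\to\infty$ proves the lemma.
\end{pf}

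\subsection{The burst}

\begin{lemma}\label{lem:burst}
Assume (A). Fix $R_0\ge1$ and then a sufficiently large $T$. Let $\Omega_N$ be the event that $R\le R_0$ and $\sqrt N|\lambda\beta(T)+w(T)|\ge e^{\lambda T/2}$. Then
\begin{equation}\label{eq:goal}
|\beta|+|w|+\max_j\Big|\Tr(P_jn_j)-\cos^2\frac{\gamma_j\theta_\ast}2\Big|\longrightarrow0\qquad(N\to\infty),
\end{equation}
uniformly on $\Omega_N$ and for $(\log N)^2\le t\le N^{1/7}$.
\end{lemma}

\begin{pf}
Take any sequence of sample paths in the events $\Omega_N$, with $N\to\infty$. It suffices to prove \eqref{eq:goal}, uniformly in $t$, along a subsequence. Write $\varepsilon_N(t)=R_0(1+t)^2/\sqrt N$, so that $|r|\le\varepsilon_N$. By \eqref{eq:P} and \eqref{eq:beta},
\begin{equation}\label{eq:bw}
\dot\beta=-\tfrac\kappa2\beta+w+r,\qquad\dot w=z\beta,\qquad z=\frac1N\sum_j\gamma_j^2\Tr(P_j\sigma_{z,j})\in[-1,1].
\end{equation}

\emph{Step 1: reduction to the pulse area.} Let $\theta=2\int_0^t\beta$ and $\ell=\operatorname{Im}(\bar\theta\dot\theta)$. Put $O_j=e^{\gamma_jA(\theta)/2}$ and $P_j^0=O_j\ket{e_j}\bra{e_j}O_j^\ast$. Then
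\begin{equation*}
\Tr(P_j^0n_j)=\cos^2\frac{\gamma_j|\theta|}2,\qquad\frac2N\sum_j\gamma_j\Tr(P_j^0\sigma_{-,j})=f_N(|\theta|)\frac\theta{|\theta|}.
\end{equation*}
Because $[A(\theta),A(\dot\theta)]=2\ii\ell\sigma_z$, the formula for the derivative of a matrix exponential gives $\|\dot O_jO_j^\ast-\gamma_jA(\beta)\|\le C|\ell|$. Hence $D=\max_j\|P_j-P_j^0\|$ satisfies $D(t)\le C\int_0^t|\ell|$. Furthermore,
\begin{equation}\label{eq:theta}
\ddot\theta+\tfrac\kappa2\dot\theta=f_N(|\theta|)\frac\theta{|\theta|}+v,\qquad|v|\le2|r|+2D .
\end{equation}
It follows that $\dot\ell+\frac\kappa2\ell=\operatorname{Im}(\bar\theta v)$, so $D(t)\le C\int_0^t|\theta|(|r|+D)$. Gronwall's inequality gives
\begin{equation}\label{eq:vD}
|v(t)|+D(t)\le3\varepsilon_N(t)\exp\Big(C\int_0^t|\theta|\Big).
\end{equation}

\emph{Step 2: leaving the saddle.} Define
\begin{equation*}
u=\ddot\theta+\tfrac\kappa2\dot\theta-m_N\theta,\qquad U=\dot\theta+(\lambda+\tfrac\kappa2)\theta,\qquad S=\dot\theta-\lambda\theta .
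\end{equation*}
Then $|u|\le|\theta|^3+|v|$, and
\begin{equation*}
\dot U=\lambda U+u,\qquad\dot S=-(\lambda+\tfrac\kappa2)S+u,\qquad\lambda U=2(\lambda\beta+w)+2r-u .
\end{equation*}
On $[0,T]$, equation \eqref{eq:bw} shows that $\beta$, $w$ and $\theta$ are $O(N^{-1/2})$, with constants depending on $T$ and $R_0$. For large $N$, \eqref{eq:vD} then gives $|u|\le4\varepsilon_N(T)$ on $[0,T]$, and so $|S(T)|\le C\varepsilon_N(T)$. If $T$ is large, the definition of $\Omega_N$ therefore implies
\begin{equation*}
|U(T)|\ge e^{\lambda T/2}/\sqrt N,\qquad|S(T)|\le|U(T)|,\qquad|u(T)|<\tfrac\lambda2|U(T)| .
\end{equation*}

Fix a small $\epsilon\in(0,1)$. Let $\tau$ be the first time after $T$ at which $|U|=\epsilon$ or $|u|=\frac\lambda2|U|$. On $[T,\tau]$ the logarithmic derivative of $|U|$ lies in $[\lambda/2,3\lambda/2]$. Hence $|U(t)|\ge e^{\lambda t/2}/\sqrt N$ there, $\tau\le\lambda^{-1}\log N$, and $\int_T^\tau|U|\le2\epsilon/\lambda$. Variation of constants for $S$ gives $|S|\le|U|$ on this interval. Therefore $|\theta|+|\dot\theta|\le C|U|$ on it, and $\int_0^\tau|\theta|\le C$. By \eqref{eq:vD},
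\begin{equation*}
|u(t)|\le C\big(\epsilon^2+R_0(1+t)^2e^{-\lambda t/2}\big)|U(t)|,\qquad T\le t\le\tau .
\end{equation*}
For small $\epsilon$ and large $T$ the right side is less than $\frac\lambda2|U(t)|$. Thus $|U(\tau)|=\epsilon$. Since $U(T)=O(N^{-1/2})$, we also have $\tau\to\infty$.

\emph{Step 3: following the pendulum.} As $|\dot\theta|\le2/\kappa$, the integral $\int_0^{\tau+s}|\theta|$ is bounded in $N$ for each fixed $s$. By \eqref{eq:vD}, $v$ and $D$ tend to zero uniformly on $[0,\tau+s]$. Apply the Arzel\`a-Ascoli theorem to \eqref{eq:theta}. Along a subsequence, $\theta(\tau+\cdot)$ converges in $C^1_{\rm loc}(\mathbb R)$ to a nonzero solution $\vartheta$ of
\begin{equation*}
\ddot\vartheta+\tfrac\kappa2\dot\vartheta=f(|\vartheta|)\,\vartheta/|\vartheta| .
\end{equation*}
Step 2 shows that $|\vartheta(s)|+|\dot\vartheta(s)|\le Ce^{\lambda_\infty s/2}$ for $s\le0$. The quantity $\operatorname{Im}(\bar\vartheta\dot\vartheta)$ is a constant multiple of $e^{-\kappa s/2}$, so it vanishes. The equation has a smooth right side and preserves real lines through the origin, so $\vartheta$ stays on one such line. Hence $\vartheta(s)=e^{\ii\varphi}x(s+s_0)$ for some real $\varphi$ and $s_0$.

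Let $\delta>0$. By (A), there is a fixed $s$ such that the left side of \eqref{eq:goal} is at most $\delta$ at time $t_1=\tau+s$, for all large $N$ in the subsequence. Note that $t_1\le(\log N)^2$ and $|z(t_1)-f'(\theta_\ast)|\le2\delta+o(1)$.

\emph{Step 4: staying at rest.} If $z$ is replaced by the constant $f'(\theta_\ast)<0$, the linear system \eqref{eq:bw} is Hurwitz stable. A quadratic Lyapunov function for it gives a $\delta_0>0$ with the following property. As long as $|z-f'(\theta_\ast)|\le\delta_0$ on $[t_1,t]$,
\begin{equation*}
|\beta(t)|+|w(t)|\le C\delta e^{-b(t-t_1)}+C\varepsilon_N(t).
\end{equation*}
Since $\|\dot P_j\|\le2|\beta|$, this gives $\|P_j(t)-P_j(t_1)\|\le C\delta+Ct\varepsilon_N(t)$. The last term is $O(N^{-1/14})$ for $t\le N^{1/7}$. For small $\delta$ the condition on $z$ therefore persists until time $N^{1/7}$. On $[t_1,N^{1/7}]$, the left side of \eqref{eq:goal} is then at most $C\delta+o(1)$. As $\delta$ is arbitrary, the lemma follows.
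\end{pf}

\subsection{The long-time behavior}

Lemma \ref{lem:track} gives no information at $t=\infty$. For that we use a Lyapunov function that vanishes exactly on the dark states, so that no error accumulates with time.

\begin{lemma}\label{lem:trap}
Suppose $Z\le-z_0$ on $\mathcal H_1=\{K\le p_1N\}$, where $0<z_0\le1$ and $0\le p_1\le1$. There are $C$, $b$ and $N_0$, depending only on $\kappa$ and $z_0$, such that for $N\ge N_0$ every initial state supported in $\mathcal H_1$ satisfies
\begin{equation*}
\av{a^\ast a+J^\ast J}_t\le Ce^{-bt}\av{a^\ast a+J^\ast J}_0 .
\end{equation*}
\end{lemma}

\begin{pf}
The state remains in $\mathcal H_1$, and all inequalities below are between quadratic forms on this space. Put $F=a^\ast J+J^\ast a$ and $Y=[Z,J]$, so that $\|Y\|\le2/\sqrt N$. Direct computation gives
\begin{align*}
\cL(J^\ast J)&=a^\ast ZJ+J^\ast Za,\\
\cL(Za^\ast a)&=a^\ast ZJ+J^\ast Za-\kappa Za^\ast a+a^{\ast2}aY+a^\ast a^2Y^\ast,\\
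\cL F&=2J^\ast J+2Za^\ast a-\tfrac\kappa2F .
\end{align*}
Let $Q=J^\ast J-Za^\ast a-\epsilon F$. For $0<\epsilon\le z_0/2$,
\begin{equation}\label{eq:Q}
\tfrac{z_0}2(a^\ast a+J^\ast J)\le Q\le2(a^\ast a+J^\ast J).
\end{equation}
The Cauchy-Schwarz inequality gives
\begin{equation*}
\tfrac\kappa2F\le J^\ast J+\tfrac{\kappa^2}4a^\ast a,\qquad-a^{\ast2}aY-a^\ast a^2Y^\ast\le\frac{\kappa z_0}4a^\ast a+\frac{16}{\kappa z_0N}a^{\ast2}a^2 .
\end{equation*}
If also $\epsilon(2+\kappa^2/4)\le\kappa z_0/4$, we obtain
\begin{equation}\label{eq:LQ}
\cL Q\le-\frac{\kappa z_0}2a^\ast a-\epsilon J^\ast J+\frac{16}{\kappa z_0N}a^{\ast2}a^2 .
\end{equation}

A weight removes the last term. Let $\Lambda=64/(\kappa z_0)^2$ and $N\ge\Lambda$. Since $Q$ commutes with $K$,
\begin{equation*}
\cL(e^{\Lambda K/N}Q)=e^{\Lambda K/N}\big[\cL Q-\kappa(1-e^{-\Lambda/N})\,a^\ast Qa\big].
\end{equation*}
Here $1-e^{-\Lambda/N}\ge\Lambda/(2N)$. Also $a^\ast Qa\ge\frac{z_0}2a^{\ast2}a^2$, by \eqref{eq:Q} and $a\mathcal H_1\subset\mathcal H_1$. The subtracted term thus absorbs the last term of \eqref{eq:LQ}. All these operators commute with $K$, so $\cL(e^{\Lambda K/N}Q)\le-b\,e^{\Lambda K/N}Q$. The lemma follows from \eqref{eq:Q} and $1\le e^{\Lambda K/N}\le e^\Lambda$.
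\end{pf}

\subsection{Completion of the proof}

\noindent{\it Proof of Theorem \ref{thm:large}}\quad
(a) By Lemmas \ref{lem:track} and \ref{lem:seed}, choosing first $R_0$ and then $T$ makes $\liminf_N\Pr(\Omega_N)$ as close to one as we wish. The left side of \eqref{eq:goal} is bounded. By Lemma \ref{lem:burst}, its expectation therefore tends to zero uniformly for $(\log N)^2\le t\le N^{1/7}$. The quantities \eqref{eq:errors} also tend to zero uniformly in this range. Use them with $B_j=\gamma_j\sigma_{-,j}$ and with $B_j=n_j$, together with $|\pi_t(n_j)-\Tr(P_jn_j)|\le C\pi_t(1-P_j)^{1/2}$. Since $\frac1N\sum_j\cos^2(\gamma_j\theta_\ast/2)\to p_\ast$, we get
\begin{equation}\label{eq:done}
\Delta_N(t)\to0,\qquad\av{a^\ast a+J^\ast J}_t/N\to0,
\end{equation}
uniformly in the same range.

(b) By (B), there are $p_1\in(p_\ast,1]$ and $s\ge0$ with $sp_1+\int(\gamma^2-s)_+d\mu<m/2$. Since
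\begin{equation*}
Z\le\frac{2sK}N+2\int(\gamma^2-s)_+\,d\mu_N-m_N ,
\end{equation*}
Lemma \ref{lem:trap} applies for all large $N$ with a fixed $z_0$.

The system state at time $t_N=(\log N)^2$ commutes with $K$. It is thus the sum of a positive part supported in $\mathcal H_1$ and a positive remainder, whose trace tends to zero by \eqref{eq:done}. Under the evolution of the first part, Lemma \ref{lem:trap} and \eqref{eq:done} bound the expectation of $\alpha^\ast\alpha$ by $o(1)e^{-b(t-t_N)}$. Now $\cL(K/N)=-\kappa\alpha^\ast\alpha$ and $|\av{\cL n_j}|\le2\av{\alpha^\ast\alpha}^{1/2}$. Integrating, and adding the remainder, we find that $\av{K/N}_t$ and all the $\av{n_j}_t$ change by $o(1)$ on $[t_N,\infty)$, uniformly in $j$.

Finally, $\av{(K/N-p_\ast)_+}_t$ is nonincreasing in $t$, because excitations are only lost. The identity $|u|=2u_+-u$ now gives $\sup_{t\ge t_N}\Delta_N(t)\to0$. Lemma \ref{lem:steady} extends this to $t=\infty$, where the output photon number is $N-K$.
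\hfill$\square$

\section{Conclusion}

For every finite Tavis-Cummings system with nonzero couplings, we have found the possible photon counts of the fully excited ensemble and the exact condition for complete emission. For large resonant ensembles satisfying (A) and (B), we have obtained the limiting trapped fraction and the limiting steady-state excitation probability of each atom. We do not claim that the threshold $p_c$ is optimal. The limiting steady-state fraction for $p_\ast\ge p_c$, and the large-$N$ behavior in the presence of detuning, are not determined here.

\section*{Appendix}

We record the standard estimate behind the counting method \cite{Pickl}. Let $P_j$ be a rank-one projection on atom $j$, and put $Q_j=1-P_j$ and $q=\frac1N\sum_jQ_j$. Let $B_j$ act on atom $j$ with $\|B_j\|\le1$, and put $b_j=\Tr(P_jB_j)$. Then
\begin{equation}\label{eq:count}
\Big|\frac1N\sum_j(B_j-b_j)\Big|^2\le10q+\frac2N .
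\end{equation}
To see this, write $B_j-b_j=(B_j-b_j)Q_j+T_j$ with $T_j=Q_jB_jP_j$. For a unit vector $\psi$ we have $\sum_j\|Q_j\psi\|\le N\av q^{1/2}$. Hence $\|\sum_j(B_j-b_j)Q_j\psi\|^2\le4N^2\av q$. Operators on different atoms commute and $\|T_j^\ast\psi\|\le\|Q_j\psi\|$, so
\begin{equation*}
\Big\|\sum_jT_j\psi\Big\|^2\le N+\sum_{j\ne l}\|T_j^\ast\psi\|\,\|T_l^\ast\psi\|\le N+N^2\av q .
\end{equation*}
Combining the two bounds by $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ proves \eqref{eq:count}.

\begin{thebibliography}{99}

\bibitem{Dicke} R. H. Dicke, ``Coherence in spontaneous radiation processes,'' \emph{Phys. Rev.}, vol. 93, p. 99, 1954.

\bibitem{TC} M. Tavis and F. W. Cummings, ``Exact solution for an $N$-molecule--radiation-field Hamiltonian,'' \emph{Phys. Rev.}, vol. 170, p. 379, 1968.

\bibitem{DZWW} Z. Dong, G. Zhang, A.-G. Wu, and R.-B. Wu, ``On the dynamics of the Tavis-Cummings model,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 4, 2023; arXiv:2110.14174.

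\bibitem{Tokman} M. Tokman, A. Behne, B. Torres, M. Erukhimova, Y. Wang, and A. Belyanin, ``Dissipation-driven formation of entangled dark states in strongly-coupled inhomogeneous many-qubit systems in solid-state nanocavities,'' arXiv:2207.09523, 2022.

\bibitem{TNG} L. Theerthagiri, R. Narayanan, and R. Ganesh, ``Measuring dark state number in the Tavis-Cummings model,'' arXiv:2509.14313, 2025.

\bibitem{PTR} A. Pi\~neiro Orioli, J. K. Thompson, and A. M. Rey, ``Emergent dark states from superradiant dynamics in multilevel atoms in a cavity,'' \emph{Phys. Rev. X}, vol. 12, 011054, 2022; arXiv:2106.00019.

\bibitem{MTC} D. Malz, R. Trivedi, and J. I. Cirac, ``Large-$N$ limit of spontaneous superradiance,'' arXiv:2202.05197, 2022.

\bibitem{Mori} T. Mori, ``Exactness of the mean-field dynamics in optical cavity systems,'' arXiv:1212.6726.

\bibitem{CL} F. Carollo and I. Lesanovsky, ``Exactness of mean-field equations for open Dicke models with an application to pattern retrieval dynamics,'' \emph{Phys. Rev. Lett.}, vol. 126, 230601, 2021; arXiv:2009.13932.

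\bibitem{BG} A. Barchielli and M. Gregoratti, \emph{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.

\bibitem{Calajo} G. Calaj\'o, Y.-L. L. Fang, H. U. Baranger, and F. Ciccarello, ``Exciting a bound state in the continuum through multiphoton scattering plus delayed quantum feedback,'' \emph{Phys. Rev. Lett.}, vol. 122, 073601, 2019.

\bibitem{GH} M. Gross and S. Haroche, ``Superradiance: An essay on the theory of collective spontaneous emission,'' \emph{Phys. Rep.}, vol. 93, pp. 301--396, 1982.

\bibitem{Pickl} P. Pickl, ``A simple derivation of mean field limits for quantum systems,'' \emph{Lett. Math. Phys.}, vol. 97, pp. 151--164, 2011.

\bibitem{Kol} V. N. Kolokoltsov, ``The law of large numbers for quantum stochastic filtering and control of many-particle systems,'' \emph{Theor. Math. Phys.}, vol. 208, 2021.

\end{thebibliography}

\end{document}
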